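# Nonparametric estimation of time-varying slopes under unknown shape restrictions

Claude

*Autonomous unpublished manuscript*

## Summary

We consider a regression whose slopes change over time in an unspecified way. The regressors are stationary, polynomially mixing, jointly continuous, and independent of the slopes and errors. No model is assumed for the errors. We construct a single estimator that is asymptotically as accurate as every fixed Lipschitz, compactly supported window smoother, uniformly over all slope paths of bounded mean square and all error sequences. Three results follow. First, if slopes and errors form any stationary process with square integrable slopes, the estimator attains the error of the optimal smoother that knows their joint law. Second, with i.i.d. errors it attains the limiting minimax risk under a broad family of time-invariant shape restrictions, including seasonality of fixed period, without being told which one holds. Third, under moment conditions, the part of the path that can be recovered at every noise level is exactly its zero-entropy component. Optimality is up to an additive $o(1)$ term. We show that no rate of convergence holds for all paths, and that the first result is impossible with dummy regressors.

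**Keywords:** Time-varying coefficients, Shape restrictions, Seasonality, Compound decisions, Minimax risk, Entropy

## 1 Introduction

Regressions with drifting coefficients have been a standard tool since Cooley and Prescott (1976). The model is

$$y_t=\beta_t^Tx_t+u_t,\qquad t=1,\dots,n, \tag{1}$$

where $y_t$ and the $p$ regressors $x_t$ are observed. Any intercept, constant or not, is counted here as part of $u_t$. There are $n$ equations for $np$ slopes, so the usual methods start from an assumption about the path.

Two kinds of assumption are common. Slow change leads to kernel estimators (Robinson, 1989; Giraitis, Kapetanios and Yates, 2014; Nishi, 2024). A stochastic model for the path leads to the Kalman smoother and its relatives (Harvey, 1989; Müller and Petalas, 2010). Orbe, Ferreira and Rodríguez-Póo (2005), henceforth OFR, argue that other qualitative features should be used too, above all seasonality. They supplement smoothness with the restrictions

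$$n^{-1}\sum_{t=s+1}^n(\beta_{it}-\beta_{i,t-s})^2\le\rho_i,\qquad i=1,\dots,p. \tag{2}$$

Their generalized ridge estimator has squared error of order $n^{-4/5}$ when the path is twice continuously differentiable and $s$ is proportional to $n$. Their rule for choosing the control parameters is left without theory.

Three questions lie behind that work. Which restrictions make the slopes estimable? How small can the error be under a given restriction? Must one know the restriction to achieve that error? We answer them for the limiting value of the mean average squared error, when the regressors are stationary, polynomially mixing, jointly continuous, and independent of the slopes and errors. The last answer is no. One estimator, which uses no restriction and no model for the errors, attains the optimal limit both in stationary stochastic models and over deterministic classes of paths. This includes cases where the limit is positive, such as (2) with monthly data and fixed $\rho_i>0$.

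The closest results come from compound decision theory (Robbins, 1951; Gilliland and Hannan, 1969). Weissman et al. (2005) and Sivaramakrishnan and Weissman (2008) construct denoisers that compete with sliding window rules for every signal, and deduce optimality for stationary signals. We borrow that benchmark and that deduction. They require a known memoryless noise mechanism. Known Gaussian noise is likewise used in the empirical Bayes improvement of the Kalman filter by Greenshtein, Mansura and Ritov (2014). With unknown noise, optimal denoising is in general impossible (Gemelos, Sigurjónsson and Weissman, 2006). Positive results on deconvolution and denoising use further structure (Gassiat, Le Corff and Lehéricy, 2022; Frey, Manton and Zhu, 2026).

In (1), the variation of the regressors can replace all knowledge of the noise. Hoderlein and Mammen (2007) showed that the derivative of a conditional quantile is the mean marginal effect given the regressors and the outcome. Gaillac (2023) uses a formula of this kind to predict random coefficients in cross sections. We apply the same mechanism to windows of a single series, with neither slopes nor errors sampled from a population. For the first question, the link between zero entropy and the separation of signal from noise goes back to Furstenberg (1967). McGoff and Nobel (2020) prove consistency for fitting a specified zero-entropy family under i.i.d. noise. Here the family is not specified, and we also find the exact high-noise error when the entropy is positive.

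Section 2 constructs the estimator and Section 3 states its properties. Section 4 gives an unbiased criterion for tuning other estimators when the regressors have a known Gaussian law. Section 5 shows the limits of the results. The proofs are in the Appendix.

## 2 The nonparametric estimator

Write $\theta_t=(u_t,\beta_t)$. We assume the following.

**(A.1)** (Mixing) The process $\{x_t\}_{t\in\mathbb Z}$ is strictly stationary and $\alpha$-mixing, with $\alpha(j)=O(j^{-a})$ for some $a>0$.

**(A.2)** (Continuity) For every $m$, the vector $(x_1,\dots,x_m)$ has a Lebesgue density on $\mathbb R^{pm}$.

**(A.3)** (Exogeneity) The array $(\theta_1,\dots,\theta_n)$, which may change with $n$, is nonrandom or independent of $\{x_t\}$.

The law of the regressors is unknown, and its densities need not be smooth. The errors may be serially dependent, heavy tailed, nonstationary, or dependent on the slopes.

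The construction rests on the chain rule. If $\Psi'=\psi$, then

$$\nabla_x\Psi(u+\beta^Tx)=\beta\,\psi(u+\beta^Tx). \tag{3}$$

So a local regression of $\Psi(y_t)$ on $x_t$ estimates the local average of $\beta_t\psi(y_t)$, although no $\beta_t$ is observed. Dividing by the local average of $\psi(y_t)$ gives the mean slope over dates with similar data. We do this for whole windows of data. Dates are pooled when their windows look alike, however far apart they are in time.

Let $L=L_n$ be positive integers with $L\to\infty$ and $L\log L=o(\log n)$, for example $L=\lceil\sqrt{\log n}\rceil$. Put $h=L^{-8}$ and $I=\{L+1,\dots,n-L\}$. Fix a $C^2$ function $\psi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(v-j)=1$. Define

$$\psi_j(y)=\psi(Ly-j)\quad(|j|\le L^2),\qquad \psi_*=1-\sum_{|j|\le L^2}\psi_j .$$

The function $\psi_*$ vanishes on $[-L,L]$. Let $J=(J_{-k},\dots,J_k)$ have entries in $\{-L^2,\dots,L^2\}\cup\{*\}$. For $Y=(Y^{(-k)},\dots,Y^{(k)})$ put

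$$\psi_J(Y)=\prod_{|i|\le k}\psi_{J_i}(Y^{(i)}),\qquad 
\Psi_J(Y)=\int_{-\infty}^{Y^{(0)}}\psi_{J_0}(v)\,dv\ \prod_{i\ne0}\psi_{J_i}(Y^{(i)}),$$

where $\Psi_J$ is defined only for $J_0\ne*$. Note that $\sum_J\psi_J=1$. The estimator is computed in four steps.

1. For each order $k=1,\dots,L$ and each $t\in I$, form $X_t=(x_{t-k},\dots,x_{t+k})\in\mathbb R^d$, with $d=p(2k+1)$, and $Y_t=(y_{t-k},\dots,y_{t+k})$. Partition $[-L,L)^d$ into half-open cubes $A$ of side $h$. Let $n_A$ be the number of $t\in I$ with $X_t\in A$, and let $\operatorname{av}_A$ denote the average over these dates. Put
$$\bar X_A=\operatorname{av}_AX_t,\qquad S_A=\operatorname{av}_A(X_t-\bar X_A)(X_t-\bar X_A)^T.$$

2. Call $A$ *regular* if $n_A>0$ and all eigenvalues of $S_A$ are at least $h^2/24$. Call a date $t$ *regular* if $t\in I$ and the window $X_t$ lies in a regular cube, denoted $A(t)$. Let $\hat k$ be the largest $k\le L$ for which at most $n/k$ of the $n$ dates are not regular. The order $k=1$ always qualifies.

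3. For each regular $A$ and each $J$ with $J_0\neq*$, regress $\Psi_J(Y_t)$ on $(1,X_t)$ by least squares over the dates in $A$. Let $\gamma_{AJ}\in\mathbb R^p$ be the coefficient of $x_t$, and let $D_{AJ}=\operatorname{av}_A\psi_J(Y_t)$. If $D_{AJ}>0$, let $\hat c_{AJ}$ be the projection of $\gamma_{AJ}/D_{AJ}$ on the ball $\{|c|\le L\}$. In every other case put $\hat c_{AJ}=0$.

4. Using the order $\hat k$, set
$$\hat\beta_t=\sum_J\psi_J(Y_t)\,\hat c_{A(t)J} \tag{4}$$
at regular dates, and $\hat\beta_t=0$ at the others.

The number of triples $(k,A,J)$ is at most

$$L(2L^9)^{3pL}(2L^2+2)^{3L}=n^{o(1)}, \tag{5}$$

so the computation takes $n^{1+o(1)}$ arithmetic operations and function evaluations.

## 3 Asymptotic results

As in OFR, accuracy is measured on the coefficients, although we omit their factor $1/p$. For any estimator $\tilde\beta$ let

$$ASE(\tilde\beta)=n^{-1}\sum_{t=1}^n|\tilde\beta_t-\beta_t|^2,\qquad MASE(\tilde\beta)=E\,ASE(\tilde\beta),\qquad B_n=n^{-1}\sum_{t=1}^n|\beta_t|^2 .$$

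A *window rule* of order $k$ is a function $g:\mathbb R^{(p+1)(2k+1)}\to\mathbb R^p$. It gives the estimate $\beta^g_t=g(x_{t-k},\dots,x_{t+k},y_{t-k},\dots,y_{t+k})$ for $k<t\le n-k$, and zero at the remaining dates. Let $\mathcal G_m$ be the set of rules of order at most $m$ that are $m$-Lipschitz, bounded by $m$, and zero when some argument is outside $[-m,m]$.

The first theorem compares $\hat\beta$ with the best such rule, chosen with knowledge of the true slopes.

**Theorem 1** *Assume (A.1) to (A.3). Then $\varepsilon_n=E\hat k^{-1/2}\to0$. For every $m$ there are constants $C_m$ and $n_m$ such that, for $n\ge n_m$,*

$$E\Big[ASE(\hat\beta)-\inf_{g\in\mathcal G_m}ASE(\beta^g)\Big]^+\le C_m(1+EB_n)\,\varepsilon_n .$$

*None of $\varepsilon_n$, $C_m$ and $n_m$ depends on the slopes or the errors.*

Now let $\mu$ be the law of a stationary process $\{\theta_t\}_{t\in\mathbb Z}$ with $E|\beta_0|^2<\infty$. Take $\{x_t\}$ independent of it, and let $\mathcal W=\sigma(x_t,y_t:t\in\mathbb Z)$. The error of the optimal smoother is

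$$R(\mu)=E\big|\beta_0-E[\beta_0\mid\mathcal W]\big|^2 .$$

In a stationary Gaussian state space model this is the steady-state error of the Kalman smoother. In general the optimal smoother is nonlinear.

Nonstationary and deterministic paths are related to such laws by looking around a random date. We say that a sequence of arrays has *limit law* $\mu$ if two conditions hold:

- For each $k$, the law of $(\theta_{\tau-k},\dots,\theta_{\tau+k})$ converges weakly to the corresponding marginal of $\mu$. Here $\tau$ is independent of the array and uniform on $\{k+1,\dots,n-k\}$.
- The variables $|\beta_\tau|^2$, with $\tau$ uniform on $\{1,\dots,n\}$, are uniformly integrable.

If the second condition holds and the laws of $u_\tau$ are tight, then every subsequence has a further subsequence with a limit law, by a diagonal argument.

**Theorem 2** *Assume (A.1) to (A.3). If the arrays have limit law $\mu$, then*

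$$\limsup_n MASE(\hat\beta)\le R(\mu).$$

*If $\{\theta_t\}$ is stationary with law $\mu$ and $E|\beta_0|^2<\infty$, then every estimator has $MASE\ge R(\mu)$ for every $n$, and $MASE(\hat\beta)\to R(\mu)$.*

Ergodicity of $\mu$ is not required.

We turn to shape restrictions. Each defines a set $\mathcal B_n$ of nonrandom paths and a set $\mathcal C$ of stationary laws for $\{\beta_t\}$. We allow either of two forms.

**(R.1)** (Restrictions at every date) $\mathcal S$ is a nonempty shift-invariant subset of $(\mathbb R^p)^{\mathbb Z}$, compact in the product topology. $\mathcal B_n$ consists of the segments $(\beta_1,\dots,\beta_n)$ of its members, and $\mathcal C$ of the stationary laws on $\mathcal S$.

**(R.2)** (Restrictions on average) For fixed $s$, $q$ and $\rho_0,\dots,\rho_q$, the set $\mathcal B_n$ is defined by

$$n^{-1}\sum_{t=1}^n|\beta_t|^4\le\rho_0,\qquad n^{-1}\sum_{t=s+1}^n\phi_i(\beta_{t-s},\dots,\beta_t)\le\rho_i,\quad i=1,\dots,q .$$

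The $\phi_i$ are lower semicontinuous, with $0\le\phi_i(z)\le C(1+|z|^4)$. The set $\mathcal C$ consists of the stationary laws with $E|\beta_0|^4\le\rho_0$ and $E\phi_i\le\rho_i$. Some stationary law satisfies all these inequalities strictly.

For paths with a fixed bound, (R.1) covers sign restrictions, bounds on increments, exact periodicity and minimum durations of regimes. Form (R.2) covers (2), bounds on average roughness, and bounds on the frequency of breaks, for which $\phi=1\{\beta_t\ne\beta_{t-1}\}$.

We write $R(\nu,\eta)$ for $R(\mu)$ when the slopes have law $\nu$ and the errors are independent of them and i.i.d. with law $\eta$.

**Theorem 3** *Assume (A.1) to (A.3), with i.i.d. errors of any law $\eta$. Under (R.1) or (R.2),*

$$\lim_n\ \inf_{\tilde\beta}\sup_{\beta\in\mathcal B_n}MASE(\tilde\beta)\;=\;\lim_n\ \sup_{\beta\in\mathcal B_n}MASE(\hat\beta)\;=\;\sup_{\nu\in\mathcal C}R(\nu,\eta).$$

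*The infimum is over all estimators, including those that know the restriction, $\eta$ and the law of the regressors.*

Knowing the restriction therefore does not lower the limiting minimax error. For quadratic restrictions the hardest model is Gaussian, as in Pinsker's (1980) theorem for ellipsoids.

**Corollary 1** *In Theorem 3 let $\eta=N(0,\sigma^2)$ with $\sigma>0$. Let (R.2) consist of nonnegative quadratic forms $\phi_i$ with bounds $\rho_i>0$, such as those in (2). Suppose that one form is $|\beta_t|^2$, with bound $b$, and that $\rho_0\ge3b^2$. Then the limiting minimax risk is the supremum of $R(\nu,\eta)$ over the centered Gaussian laws in $\mathcal C$, and it is strictly positive.*

It remains to say when the error vanishes. Let $\nu$ be a stationary law for the slopes, with finite second moments. A finite-valued function $\xi_0$ of the whole path generates, by shifting, a stationary process $\{\xi_t\}$. Its entropy rate is $\lim m^{-1}H(\xi_1,\dots,\xi_m)$, where $H$ is Shannon entropy. The *Pinsker $\sigma$-field* $\Pi$ is generated by the variables $\xi_0$ of rate zero. Thus $E[\beta_0\mid\Pi]$ is the zero-entropy, or deterministic, component of the slope. Put

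$$V(\nu)=E\big|\beta_0-E[\beta_0\mid\Pi]\big|^2 .$$

**Theorem 4** *Assume (A.1), (A.2) and $E|x_0|^4<\infty$. Every stationary $\mu$ with slope marginal $\nu$ and $Eu_0^2<\infty$ satisfies $R(\mu)\le V(\nu)$. Moreover,*

$$\lim_{\sigma\to\infty}R\big(\nu,N(0,\sigma^2)\big)=V(\nu).$$

**Corollary 2** *Assume (A.1) to (A.3), $E|x_0|^4<\infty$ and (R.1).*

*(a) If the shift on $\mathcal S$ has zero topological entropy, then for every $c<\infty$, $MASE(\hat\beta)\to0$ uniformly over $\mathcal B_n$ and over all errors with $n^{-1}\sum_t Eu_t^2\le c$.*

*(b) If it has positive topological entropy, then for i.i.d. Gaussian errors of sufficiently large variance the minimax risk over $\mathcal B_n$ is bounded away from zero.*

Under the same moment conditions, Theorems 2 and 4 give consistency for all uniformly bounded paths whose subsequential limit laws have zero entropy. This holds if $n^{-1}\sum_{t>s}|\beta_t-\beta_{t-s}|^2\to0$ for some fixed unknown $s$, because the limit processes are then periodic. Examples are smooth paths, paths with $o(n)$ breaks, and the smooth trends with abrupt monthly effects that OFR simulate. Almost periodic paths, which allow several seasonal cycles of noninteger length, also have zero entropy.

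## 4 Selection of the control parameters

The estimator (4) needs no further tuning. For other estimators, residual-based criteria measure the fit to $y_t$ rather than the error in the coefficients. Identity (3) yields a criterion for the latter that is exactly unbiased, whatever the errors, when the regressors have a known Gaussian law.

Let $x=(x_1,\dots,x_n)$ be Gaussian with nonsingular covariance $\Omega$, and put $z=\Omega^{-1}(x-Ex)$. For a continuously differentiable estimator $\tilde\beta(x,y)$, define

$$G_{it}(x,y)=\int_0^{y_t}\tilde\beta_{it}(x,y_1,\dots,y_{t-1},v,y_{t+1},\dots,y_n)\,dv,$$

$$U(\tilde\beta)=n^{-1}\sum_{t=1}^n\sum_{i=1}^p\Big(\tilde\beta_{it}^2-2z_{it}G_{it}+2\frac{\partial G_{it}}{\partial x_{it}}\Big). \tag{6}$$

The derivative is taken with $y$ fixed. Let $\Gamma(x)\in\mathbb R^{np}$ be the vector $G(x,y)$ after substituting (1) for $y$.

**Theorem 5** *Let the regressors be Gaussian as above, and let the slopes and errors be any nonrandom sequences. Suppose that $v=4n^{-2}E(\Gamma^T\Omega^{-1}\Gamma+\|\nabla\Gamma\|_F^2)$ is finite. Then $U(\tilde\beta)-ASE(\tilde\beta)+B_n$ has mean zero and variance at most $v$.*

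The term $B_n$ is common to all estimators. Hence minimizing $U$ over $N$ candidates, with bounds $v_1,\dots,v_N$, gives an expected loss within $2(\sum_j v_j)^{1/2}$ of the best. For a smooth compactly supported window rule and bounded $\|\Omega^{-1}\|$, the chain rule gives $v=O((1+B_n)/n)$.

For an estimator linear in $y$, such as that of OFR, $G_{it}=y_t\tilde\beta_{it}-\frac12y_t^2\,\partial\tilde\beta_{it}/\partial y_t$. Thus (6) is explicit, and it applies whenever the differentiability and moment conditions hold. The criterion is Stein's (1981) integration by parts, carried out in the regressors instead of the noise. An objective of the same form is used by Neklyudov et al. (2023) to learn velocity fields.

## 5 Limits of the results

Some condition like (A.2) is necessary, and the absence of a rate in Theorem 2 cannot be repaired.

**Theorem 6** *Assume (A.1) and (A.3).*

*(a) Suppose that $P(x_0)=0$ almost surely for some nonzero polynomial $P$. Then there are a constant $c>0$ and two laws $\mu_+,\mu_-$, under each of which the $\theta_t$ are i.i.d. and bounded, such that for every $n$ and every estimator*

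$$\max_\pm\big\{MASE_{\mu_\pm}(\tilde\beta)-R(\mu_\pm)\big\}\ge c .$$

*(b) Let the errors be i.i.d. $N(0,1)$. For any sequence of estimators and any positive $r_n\to0$, there is a nonrandom path, which is a uniform limit of periodic paths, with $\limsup_n MASE/r_n=\infty$.*

Part (a) applies if the regressors include a constant, a dummy, or a variable together with its square. This is why the intercept is placed in $u_t$. We do not settle the cases that violate (A.2) but satisfy no such polynomial identity.

Our assumptions exclude trending regressors, distributed lags, lagged dependent variables, and errors whose variance depends on the regressors. For paths known to be smooth we obtain consistency but not the rate $n^{-4/5}$. Finally, the sequences $L$ and $h$ were chosen to keep the proof short. The estimator (4) establishes what is attainable asymptotically, and we make no claim for it at ordinary sample sizes.

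## APPENDIX

Constants $C$ may depend on $p$, $\psi$, the sequence $L_n$ and the law of the regressors. They never depend on the slopes or errors. We take $n$ large enough that $|I|\ge n/2$, and put $\delta=\frac12\min(a,\frac12)$. Theorem 1 rests on three lemmas.

**Lemma 1** *Assume (A.1), let $k\le L$, and let $f_t$ be nonrandom real functions with $|f_t|\le M_t$. Then*

$$\operatorname{Var}\Big(n^{-1}\sum_{t\in I}f_t(X_t)\Big)\le Cn^{-2\delta}\,n^{-1}\sum_{t\in I}M_t^2 .$$

**Proof:** The covariance of terms $t$ and $r$ is at most $M_tM_r$ in absolute value. For $|t-r|>2k$ it is at most $4M_tM_r\,\alpha(|t-r|-2k)$, by the covariance inequality for bounded mixing variables (Ibragimov, 1962). Now use $2M_tM_r\le M_t^2+M_r^2$ and $L+\sum_{j\le n}\alpha(j)\le Cn^{1-2\delta}$. •

**Lemma 2** *Under (A.1) and (A.2), $\hat k\to\infty$ in probability.*

**Proof:** Fix $k$. It suffices to show that the fraction of dates that are not regular at order $k$ tends to zero in probability.

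Let $f$ be the density of $X_t$, and let $f_h$ be its average over each cube of the grid of side $h$. Then $\|f-f_h\|_1\to0$. Indeed, this holds for continuous functions of compact support, and averaging is a contraction in $L^1$.

Write $\pi_A=\int_Af$, and let $z_A$ be the center of $A$. Call $A\subset[-L,L)^d$ *good* if

$$\pi_A\ge n^{-\delta/4}\quad\text{and}\quad\int_A|f-f_h|\le\epsilon\pi_A .$$

Given that $X_t$ lies in a good cube, the density of $(X_t-z_A)/h$ is within $\epsilon$ in $L^1$ of the uniform density on $[-\frac12,\frac12)^d$. The uniform covariance has all eigenvalues equal to $1/12$. Fix $\epsilon=\epsilon(d)$ so small that the conditional covariance has all eigenvalues at least $1/16$. By (5), the probability that $X_t$ lies in no good cube is at most

$$\Pr\big(X_t\notin[-L,L)^d\big)+n^{-\delta/4+o(1)}+\|f-f_h\|_1/\epsilon\ \longrightarrow\ 0. \tag{7}$$

Consider the averages $|I|^{-1}\sum_{t\in I}1_A(X_t)\,M((X_t-z_A)/h)$, where $M$ is a monomial of degree at most two. By Lemma 1, each differs from its mean by more than $n^{-\delta/2}$ with probability $O(n^{-\delta})$. There are $n^{o(1)}$ of them, so with probability tending to one none does. On that event, $S_A/h^2$ is within $O(n^{-\delta/4})$ of the conditional covariance in every good cube. All good cubes are then regular for large $n$. The claim follows from (7) and Markov's inequality. •

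The next lemma is the main step. For regular $A$ and $J_0\ne*$, put

$$N_{AJ}=\operatorname{av}_A\,\beta_t\psi_J(Y_t),\qquad \Delta_k=\sum_{A\text{ regular}}\ \sum_{J:J_0\ne*}\frac{n_A}{n}\,|\gamma_{AJ}-N_{AJ}| .$$

**Lemma 3** *Under (A.1), for nonrandom slopes and errors, $E\max_{k\le L}\Delta_k\le C(1+B_n)L^{-2}$.*

**Proof:** Sums over $J$ are restricted to $J_0\ne*$. At each point only a bounded number of the $\psi_j$ have nonzero derivatives. Hence, with the index $*$ included,

$$\sum_j\psi_j=1,\qquad\sum_j|\psi_j'|\le CL,\qquad\sum_j|\psi_j''|\le CL^2 .$$

For $j\ne*$ we have $\int\psi_j=1/L$, so the antiderivatives in the central coordinate sum to at most $3L$. By the product form of $\Psi_J$, for all $i$, $l$ and $Y$,

$$\sum_J|\partial_i\partial_l\Psi_J(Y)|\le CL^3. \tag{8}$$

For $X=(v_{-k},\dots,v_k)\in\mathbb R^d$ and $r\in I$, let $Y_r(X)=(u_{r+i}+\beta_{r+i}^Tv_i)_{|i|\le k}$, so that $Y_t=Y_t(X_t)$. Define the nonrandom function

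$$F_J(X)=|I|^{-1}\sum_{r\in I}\Psi_J(Y_r(X)).$$

By (3), its gradient in the central block $v_0$ is

$$\nabla_0F_J(X)=|I|^{-1}\sum_{r\in I}\beta_r\psi_J(Y_r(X)). \tag{9}$$

By (8) and the Cauchy–Schwarz inequality, for all $X,v,v'\in\mathbb R^d$,

$$\sum_J|v^T\nabla^2F_J(X)v'|\le CL^3|v||v'|\,|I|^{-1}\sum_{r\in I}\sum_{|i|\le k}|\beta_{r+i}|^2\le CL^4B_n|v||v'|. \tag{10}$$

In a regular cube let $w_t$ be the central block of $S_A^{-1}(X_t-\bar X_A)$. Then $\gamma_{AJ}=\operatorname{av}_Aw_t\Psi_J(Y_t)$, and

$$|w_t|\le24\sqrt d/h,\qquad \operatorname{av}_Aw_t=0,\qquad \operatorname{av}_Aw_t(X_t-z_A)^Tv=v_0 .$$

Write $\gamma_{AJ}-N_{AJ}=T_1+T_2+T_3$, where

$$\begin{aligned}
T_1&=\operatorname{av}_A\big[w_tF_J(X_t)-\nabla_0F_J(X_t)\big],\\
T_2&=\operatorname{av}_A\,w_t\big[\Psi_J(Y_t)-F_J(X_t)\big],\\
T_3&=\operatorname{av}_A\big[\nabla_0F_J(X_t)-\beta_t\psi_J(Y_t)\big].
\end{aligned}$$

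Let $r_J$ be the remainder of the first-order Taylor expansion of $F_J$ at $z_A$. The properties of $w_t$ give

$$T_1=\operatorname{av}_A\,w_tr_J(X_t)+\operatorname{av}_A\big[\nabla_0F_J(z_A)-\nabla_0F_J(X_t)\big].$$

Write both terms as integrals of $\nabla^2F_J$ along the segment from $z_A$ to $X_t$, and apply (10). Since $|X_t-z_A|\le\sqrt d\,h$ and $d\le3pL$,

$$\sum_J|T_1|\le CL^4B_n\,d^{3/2}h\le CB_nL^{-2}.$$

The weights $n_A/n$ sum to at most one. So $T_1$ contributes at most $CB_nL^{-2}$ to every $\Delta_k$, for every realization of the regressors.

For each cube, regular or not, define

$$\begin{aligned}
e_1&=n^{-1}\sum_{t\in I}1_A(X_t)\big[\Psi_J(Y_t)-F_J(X_t)\big],\\
e_2&=n^{-1}\sum_{t\in I}1_A(X_t)(X_t-z_A)\big[\Psi_J(Y_t)-F_J(X_t)\big],\\
e_3&=n^{-1}\sum_{t\in I}1_A(X_t)\big[\nabla_0F_J(X_t)-\beta_t\psi_J(Y_t)\big].
\end{aligned}$$

In a regular cube,

$$\frac{n_A}{n}|T_2|\le24h^{-2}\big(|e_2|+\sqrt d\,h|e_1|\big),\qquad\frac{n_A}{n}|T_3|=|e_3| .$$

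The individual summands of the $e_i$ need not be centered, but each sum is. All $X_t$ have the law of a single vector $X$, so

$$\sum_{t\in I}E\big[1_A(X_t)\Psi_J(Y_t(X_t))\big]=|I|\,E\big[1_A(X)F_J(X)\big].$$

This gives $Ee_1=0$. The same computation gives $Ee_2=0$ and, by (9), $Ee_3=0$.

The coordinates of the summands in $e_1$ and $e_2$ are bounded by one. Those in $e_3$ are bounded by $M_t=|\beta_t|+|I|^{-1}\sum_{r\in I}|\beta_r|$, and $n^{-1}\sum_{t\in I}M_t^2\le CB_n$. Lemma 1 therefore gives

$$E(|e_1|+|e_2|+|e_3|)\le C\sqrt d\,(1+B_n)n^{-\delta}.$$

Sum over all $(k,A,J)$ and use (5). The expected total contribution of $T_2$ and $T_3$ is at most $(1+B_n)n^{-\delta+o(1)}\le C(1+B_n)L^{-2}$. •

**Proof of Theorem 1:** Lemma 2 gives $\varepsilon_n\to0$. By (A.3) we may condition on the slopes and errors. Take $L\ge m$ and work at order $\hat k$.

Consider arrays $c=(c_{AJ})$, indexed by regular cubes, with $|c_{AJ}|\le L$ and $c_{AJ}=0$ when $J_0=*$. Put

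$$\begin{aligned}
Q(c)&=n^{-1}\sum_{t\text{ regular}}\sum_J\psi_J(Y_t)|c_{A(t)J}-\beta_t|^2+n^{-1}\sum_{t\text{ not regular}}|\beta_t|^2\\
&=B_n+\sum_{A\text{ regular}}\ \sum_{J:J_0\ne*}\frac{n_A}{n}\big(D_{AJ}|c_{AJ}|^2-2c_{AJ}^TN_{AJ}\big).
\end{aligned}$$

By convexity, $ASE(\hat\beta)\le Q(\hat c)$. Pairs with $D_{AJ}=0$ have $N_{AJ}=0$ and contribute nothing to $Q$. For the other pairs, $\hat c_{AJ}$ minimizes $D_{AJ}|c|^2-2c^T\gamma_{AJ}$ over $|c|\le L$. Hence, simultaneously for all arrays $c$,

$$ASE(\hat\beta)\le Q(c)+4L\Delta_{\hat k}. \tag{11}$$

Let $g\in\mathcal G_m$ have order $k$, and suppose first that $\hat k\ge m$. If $J_i\ne*$ for all $|i|\le k$, let $c_{AJ}$ be the value of $g$ at the central $2k+1$ blocks of $z_A$ and at $(J_i/L)_{|i|\le k}$. Otherwise let $c_{AJ}=0$.

At a regular date with $\psi_J(Y_t)>0$ we have $|c_{A(t)J}-\beta_t^g|\le C_m/L$. In the first case this follows from the Lipschitz property. In the second, $|y_{t+i}|>L$ for some $|i|\le k$, so both vectors vanish. Thus

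$$|c_{A(t)J}-\beta_t|^2-|\beta_t^g-\beta_t|^2\le C_mL^{-1}(2m+2|\beta_t|).$$

At every date, $|\beta_t|^2-|\beta^g_t-\beta_t|^2\le2m|\beta_t|$. At most $n/\hat k$ dates are not regular, so the Cauchy–Schwarz inequality gives

$$Q(c)-ASE(\beta^g)\le C_mL^{-1}\big(2m+2\sqrt{B_n}\big)+2m\sqrt{B_n/\hat k}.$$

If instead $\hat k<m$, take $c=0$. Then $Q(0)-ASE(\beta^g)\le2m\sqrt{B_n}\le2m^{3/2}\sqrt{B_n/\hat k}$.

Since $\hat k\le L$, in both cases (11) gives, after enlarging $C_m$,

$$ASE(\hat\beta)-\inf_{g\in\mathcal G_m}ASE(\beta^g)\le C_m(1+B_n)\hat k^{-1/2}+4L\Delta_{\hat k}.$$

Take expectations, and use Lemma 3 and $L^{-1}\le\varepsilon_n$. •

**Proof of Theorem 2:** Fix $g\in\mathcal G_m$ of order $k$. For a fixed window $\vartheta=(\theta_{-k},\dots,\theta_k)$, let $\Lambda(\vartheta)$ be the squared error of $g$ at the central date, averaged over the regressors. By dominated convergence $\Lambda$ is continuous, and $\Lambda(\vartheta)\le2|\beta_0|^2+2m^2$.

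Weak convergence and uniform integrability give $MASE(\beta^g)\to E_\mu\Lambda$; the $2k$ end dates contribute $o(1)$. Also $\sup_nEB_n<\infty$. By Theorem 1, $\limsup MASE(\hat\beta)\le E_\mu\Lambda$.

By martingale convergence, the conditional mean of $\beta_0$ given the data at dates $|t|\le k$ tends in $L^2$ to $E[\beta_0\mid\mathcal W]$. Smooth compactly supported functions are dense in $L^2$ of the law of each window, and each belongs to some $\mathcal G_m$. Hence the infimum of $E_\mu\Lambda$ over all $m$ and $g$ is $R(\mu)$.

In the stationary case the arrays have limit law $\mu$. Every estimator is $\mathcal W$-measurable, so its mean squared error at each date is at least $R(\mu)$. •

**Proof of Theorem 3:** *Upper bound.* Choose paths in $\mathcal B_n$, along a subsequence, whose risks tend to $\limsup_n\sup_{\mathcal B_n}MASE(\hat\beta)$. Compactness of $\mathcal S$, or the fourth moment bound, gives uniform integrability. Along a further subsequence the slopes have a limit law $\nu$. The arrays then have as limit law the product of $\nu$ and the law of the errors.

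Under (R.1), each finite marginal of $\nu$ is carried by the corresponding compact projection of $\mathcal S$. Since $\mathcal S$ is closed, $\nu(\mathcal S)=1$. Under (R.2), the inequalities pass to the limit because the functions are nonnegative and lower semicontinuous. So $\nu\in\mathcal C$, and Theorem 2 gives the upper bound.

*Lower bound.* Under (R.1), use any $\nu\in\mathcal C$ as a prior and apply the second part of Theorem 2.

Under (R.2), take $\nu\in\mathcal C$ and put $\nu'=(1-\epsilon)\nu+\epsilon\nu_0$, where $\nu_0$ satisfies the restrictions strictly. Then so does $\nu'$. Since $R$ is an infimum of nonnegative linear functionals of the law, $R(\nu',\eta)\ge(1-\epsilon)R(\nu,\eta)$.

As prior, concatenate independent blocks of length $\ell>s$, each distributed as a segment of $\nu'$. In each block, at most $s$ terms of a restriction involve two blocks, and their means are bounded independently of $\ell$. So for large fixed $\ell$, the law of large numbers gives $\Pr(\mathcal B_n)\to1$.

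The errors are i.i.d., so the posterior of a block depends only on the data in that block. The Bayes error at each date is therefore at least $R(\nu',\eta)$.

We may project any estimator on the convex set $\{n^{-1}\sum|\beta_t|^2\le\sqrt{\rho_0}\}$, which contains $\mathcal B_n$. Its loss is then at most $2\sqrt{\rho_0}+2B_n$, and $EB_n^2\le\rho_0$ under the prior. Thus paths outside $\mathcal B_n$ contribute $o(1)$ to the Bayes risk, and

$$\sup_{\mathcal B_n}MASE(\tilde\beta)\ge(1-\epsilon)R(\nu,\eta)-o(1),$$

uniformly in $\tilde\beta$. Let $n\to\infty$ and then $\epsilon\to0$. •

**Proof of Corollary 1:** The zero path satisfies the restrictions strictly. Given $\nu\in\mathcal C$, let $\nu^G$ be the centered Gaussian law with the same moments $E\beta_t\beta_r^T$. Its fourth moment is at most $3b^2$, so $\nu^G\in\mathcal C$.

Under $\nu^G$, the optimal rule based on dates $|t|\le k$ is linear in the responses, given the regressors. Its error depends only on second moments, so it is the same under $\nu$. Letting $k\to\infty$ gives $R(\nu,\eta)\le R(\nu^G,\eta)$.

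Finally, i.i.d. Gaussian slopes with a small nonsingular covariance belong to $\mathcal C$ and have a nondegenerate posterior. This proves positivity. •

**Proof of Theorem 4:** We use two classical facts about $\Pi$ (Parry, 1969, Chapter 6). Every finite-valued $\Pi$-measurable variable has entropy rate zero. For every finite-valued function $\xi_0$ of the path, the tail $\bigcap_\ell\sigma(\xi_t:t\le-\ell)$ is contained in $\Pi$, up to null sets. Norms below are $L^2$ norms.

*Upper bound.* By (A.2), $\Sigma=\operatorname{Var}(x_0)$ is nonsingular. Put $\zeta_t=\Sigma^{-1}(x_t-Ex_t)y_t$. Then $\zeta_0-\beta_0=\Xi(x_0)\theta_0$, where the matrix $\Xi(x_0)$ is centered and square integrable.

Let $\mathcal F_\ell$ be generated by all the $\theta_t$ and by the $x_t$ with $t\le-\ell$. A mixing process has a trivial tail. Independence and reverse martingale convergence therefore give

$$\kappa_\ell=\|E[\zeta_0-\beta_0\mid\mathcal F_\ell]\|\to0 .$$

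Let $\xi_0$ be finite-valued and $\Pi$-measurable. Let $\bar\zeta_t$ be a fixed finite-valued function of $\zeta_t$ with $\|\bar\zeta_0-\zeta_0\|\le\epsilon$. Put $\mathcal H=\sigma(\bar\zeta_{-\ell},\bar\zeta_{-2\ell},\dots)\subset\mathcal W$. The chain rule for entropy gives

$$H(\bar\zeta_\ell,\bar\zeta_{2\ell},\dots,\bar\zeta_{m\ell})\le H(\xi_1,\dots,\xi_{m\ell})+\sum_{j=1}^mH(\bar\zeta_{j\ell}\mid\bar\zeta_\ell,\dots,\bar\zeta_{(j-1)\ell},\xi_{j\ell}).$$

Divide by $m$ and let $m\to\infty$, to obtain $H(\bar\zeta_0\mid\mathcal H)\le H(\bar\zeta_0\mid\mathcal H,\xi_0)$. So $\bar\zeta_0$ and $\xi_0$ are independent given $\mathcal H$, and $E[\bar\zeta_0\mid\mathcal H]=E[\bar\zeta_0\mid\mathcal H,\xi_0]$. Since $\sigma(\mathcal H,\xi_0)\subset\mathcal F_\ell$,

$$\begin{aligned}
R(\mu)^{1/2}\le\|\beta_0-E[\bar\zeta_0\mid\mathcal H]\|&\le\|\beta_0-E[\beta_0\mid\mathcal H,\xi_0]\|+\epsilon+\kappa_\ell\\
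&\le\|\beta_0-E[\beta_0\mid\xi_0]\|+\epsilon+\kappa_\ell .
\end{aligned}$$

Let $\ell\to\infty$ and $\epsilon\to0$, and take the infimum over $\xi_0$. This gives $R(\mu)\le V(\nu)$.

*Lower bound.* Now let the errors be independent $N(0,\sigma^2)$. Let $\xi_t$ be a fixed finite-valued function of $\beta_t$ with $\|\xi_0-\beta_0\|\le\epsilon$. Define

$$Z_j=(\xi_{(j-1)\ell+1},\dots,\xi_{j\ell}),\qquad W_j=\big((x_t,y_t):|t-j\ell|\le r\big).$$

Write $\mathcal I$ for mutual information, and put $K=\frac12E(\beta_0^Tx_0)^2$. The information about the slopes in the data from $N$ dates is at most $NK/\sigma^2$. Indeed, this is the mean Kullback–Leibler divergence of the law of those data, given the slopes, from their law with zero slopes. By the chain rule,

$$\sum_{j=1}^m\mathcal I(Z_j;W_j\mid Z_1,\dots,Z_{j-1})\le\mathcal I(Z_1,\dots,Z_m;W_1,\dots,W_m)\le(m\ell+2r)K/\sigma^2 .$$

Divide by $m$, let $m\to\infty$, and then let $r\to\infty$. With $\mathcal T_\ell=\sigma(\xi_t:t\le-\ell)$, we obtain

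$$\mathcal I(\xi_0;\mathcal W\mid\mathcal T_\ell)\le\ell K/\sigma^2 .$$

Pinsker's inequality, applied conditionally, yields

$$\|E[\xi_0\mid\mathcal W,\mathcal T_\ell]-E[\xi_0\mid\mathcal T_\ell]\|^2\le2\max|\xi_0|^2\,\ell K/\sigma^2 .$$

Also $R(\nu,N(0,\sigma^2))^{1/2}\ge\|\xi_0-E[\xi_0\mid\mathcal W,\mathcal T_\ell]\|-\epsilon$. Hence, for every $\ell$,

$$\liminf_{\sigma\to\infty}R(\nu,N(0,\sigma^2))^{1/2}\ge\|\xi_0-E[\xi_0\mid\mathcal T_\ell]\|-\epsilon .$$

As $\ell\to\infty$, $\mathcal T_\ell$ decreases to a sub-$\sigma$-field of $\Pi$. The limit of the right side is thus at least $\|\xi_0-E[\xi_0\mid\Pi]\|-\epsilon\ge V(\nu)^{1/2}-2\epsilon$. Let $\epsilon\to0$. •

**Proof of Corollary 2:** By the variational principle (Walters, 1982, Theorem 8.6), the topological entropy of $\mathcal S$ is the supremum of the entropies of the laws in $\mathcal C$. A law has zero entropy exactly when $\Pi$ is the whole $\sigma$-field. Since $\Pi$ is shift-invariant, this is equivalent to $V(\nu)=0$.

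In case (a), every sequence of admissible arrays has a subsequence with a limit law $\mu$. Its slope marginal lies in $\mathcal C$, and $E_\mu u_0^2\le c$. Theorem 4 gives $R(\mu)=0$, and Theorem 2 gives convergence along that subsequence. This proves uniform convergence.

In case (b), some $\nu\in\mathcal C$ has $V(\nu)>0$. By Theorem 4, $R(\nu,N(0,\sigma^2))>0$ for large $\sigma$. Using $\nu$ as a prior shows that this number bounds the minimax risk from below. •

**Proof of Theorem 5:** By (3),

$$\frac{\partial\Gamma_{it}}{\partial x_{it}}=\frac{\partial G_{it}}{\partial x_{it}}+\beta_{it}\tilde\beta_{it}.$$

It follows that

$$U(\tilde\beta)-ASE(\tilde\beta)+B_n=-2n^{-1}(z^T\Gamma-\operatorname{div}\Gamma).$$

Let $\omega$ be a standard normal vector, and let $f$ be a $C^1$ vector field with $E(|f|^2+\|\nabla f\|_F^2)<\infty$. Then $\omega^Tf-\operatorname{div}f$ has mean zero and variance $E|f|^2+E\operatorname{tr}\{(\nabla f)^2\}$ (Stein, 1981; Bellec and Zhang, 2021).

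Apply this with $x=Ex+\Omega^{1/2}\omega$ and $f=\Omega^{-1/2}\Gamma$. Then $\omega^Tf=z^T\Gamma$, and the Jacobians of $f$ and $\Gamma$ are similar matrices. Finally, $\operatorname{tr}\{(\nabla\Gamma)^2\}\le\|\nabla\Gamma\|_F^2$. •

**Proof of Theorem 6:** (a) We adapt the Fourier construction of laws with equal projections used by Cuesta-Albertos, Fraiman and Ransford (2007). Take $P$ of minimal degree $r\ge1$. By minimality, $\nabla P(x_0)\ne0$ with positive probability. Let $\tilde P(\omega_0,\omega)=\omega_0^rP(\omega/\omega_0)$, a homogeneous polynomial.

Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^{p+1}$, and let $f_0$ be the uniform density on that ball. Put

$$f_\pm=f_0\pm\epsilon\tilde P(\partial)\chi,\qquad\text{so that}\qquad\hat f_\pm=\hat f_0\pm\epsilon(-i)^r\tilde P\hat\chi ,$$

where hats denote Fourier transforms. Since $\tilde P(0)=0$, the $f_\pm$ are probability densities for small $\epsilon>0$. Under $\mu_\pm$, let the $\theta_t$ be i.i.d. with density $f_\pm$.

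Given $x_0=x$, the characteristic function of $y_0$ is $\hat f_\pm(\lambda,\lambda x)$. It does not depend on the sign, because $\tilde P(\lambda,\lambda x)=\lambda^rP(x)=0$. So the data have the same law in the two models.

On the other hand, $E_\pm[\beta_0e^{i\lambda y_0}\mid x_0=x]=-i\nabla_\omega\hat f_\pm(\lambda,\lambda x)$. The two values differ by

$$2\epsilon(-i)^{r+1}\lambda^{r-1}\nabla P(x)\,\hat\chi(\lambda,\lambda x),$$

which is nonzero when $\nabla P(x)\ne0$ and $\lambda\ne0$ is small. Hence the posterior means $b_\pm(x_0,y_0)$ differ with positive probability.

Under $\mu_\pm$, the posterior mean of $\beta_t$ given all the data is $b_\pm(x_t,y_t)$. Therefore

$$MASE_{\mu_\pm}(\tilde\beta)-R(\mu_\pm)=n^{-1}\sum_tE|\tilde\beta_t-b_\pm(x_t,y_t)|^2 .$$

These two quantities sum to at least $\frac12E|b_+-b_-|^2>0$.

(b) Choose increasing $n_j$ with $r_{n_j}\le4^{-j}/j$. Set all slopes but the first to zero, and let

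$$\beta_{1t}=\sum_{j\ge1}2^{-j}\epsilon_{j,\,t\bmod n_j},$$

with independent symmetric signs. Every such path is a uniform limit of periodic paths.

At sample size $n_j$, reveal all signs except those of level $j$. Each hidden sign $\epsilon$ affects a single observation, through $2^{-j}x_{1t}\epsilon+u_t$. Its Bayes squared error is at least the Bayes error $\kappa>0$ based on $x_{1t}$ and $x_{1t}\epsilon+u_t$. This is because the weaker observation can be simulated from the stronger one.

Truncate the estimate of $\beta_{1t}$ to lie within $2^{-j}$ of the revealed part. Let $M_j$ be the resulting risk for the first coordinate, given the path. Then $M_j\le MASE$, $M_j\le4\cdot4^{-j}$, and the prior mean of $M_j$ is at least $\kappa4^{-j}$. So $M_j\ge\kappa4^{-j}/2$ with prior probability at least $\kappa/8$.

By Fatou's lemma, some path satisfies this inequality for infinitely many $j$. For those $j$, $MASE/r_{n_j}\ge\kappa j/2$. •
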